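# On the Pointwise Geometrical Convergence of the Gibbs Sampler in R^d

Claude

*Autonomous unpublished manuscript*

Let $p_n(x,y)$ be the $n$-step transition density of the systematic Gibbs sampler with respect to its target $\mu\propto e^{-V}$ on $R^d$, $d\ge2$. Suppose that $V\ge0$ grows faster than $\log|x|$ and satisfies a weak local regularity condition; no convexity is assumed. We prove that
$$|p_n(x,y)-1|\le\exp\big(C\rho^n(1+V(x)+V(y))\big)-1$$
holds for some $C$ and $\rho<1$ if and only if coordinate descent contracts $V$ in a way that is stable under errors. When $0<\alpha_1\le\nabla^2V\le\alpha_2$, we prove that a single sweep is hypercontractive, and we bound $\log p_n$ explicitly from both sides. For fixed $\alpha_2/\alpha_1$ these bounds halve every $O(\log^2d)$ sweeps.

AMS subject classifications: 60J05, 65C05, 47D07.

Key words and phrases: Gibbs sampler, geometrical convergence, transition density, hypercontractivity, Rényi divergence, coordinate descent.

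## 1. INTRODUCTION

The Gibbs sampler simulates a density $\mu\propto e^{-V}$ by redrawing the coordinates in turn from their conditional distributions. One pass through the coordinates is a sweep, and $P$ denotes its transition kernel.

Hwang and Sheu [11, Theorem 3.5] treated potentials with $0<\alpha_1\le\nabla^2V\le\alpha_2$, and their bounded perturbations. They proved that the return time to a large ball has some exponential moment, and that $P^n(x,\cdot)$ converges geometrically in variational norm for every $x$. The rate is unspecified, and the prefactor is exponential in the potential.

The variational norm does not control relative errors on rare events. We study instead the ratio $p_n(x,y)=P^n(x,dy)/\mu(dy)$ at every pair of points. For Gaussian targets the chain is a linear autoregression [3], and this ratio is governed by Mehler's formula and Nelson's hypercontractive inequality [16]. Our purpose is to obtain counterparts of both for other targets.

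We recall the closest earlier work. Write $\kappa=\alpha_2/\alpha_1$.

- Amit [2] studied perturbations of Gaussians. Schervish and Carlin [20] and Liu, Wong and Kong [14] obtained geometrical convergence in $L^2$ by assuming a Hilbert–Schmidt condition.
- Ascolani, Lavenant and Zanella [4] proved that, under the above Hessian bounds, a *random* scan contracts relative entropy by $1-1/(\kappa d)$ per update, even with a possibly smaller condition number. With the comparisons in [9, 13], this gives an $L^2$ relaxation time of $O(\kappa d^2)$ sweeps for $P$.
- Goyal, Deligiannidis and Kantas [10] bounded the conductance under a Poincaré inequality and regularity of the conditionals. Kook and Vempala [12] treated the random scan on convex bodies, and Blanca and Rafid [6] studied the systematic scan through approximate tensorization.
- Rényi divergences are known to contract for the proximal sampler [8], a two-block Gibbs sampler with Gaussian coupling.

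We know of no hypercontractive or pointwise estimate of the kind below for the coordinate sweep with a general non-Gaussian target.

Our first result, Theorem 3.3, characterizes the potentials for which the estimate in the abstract holds, within a class defined only by the growth and regularity condition (B) below. The estimate holds for all the potentials of [11], and also for many nonconvex ones and for some that satisfy no Poincaré inequality. It yields convergence in variation with prefactor $C(1+V(x))^{1/2}$, and exponential moments of any prescribed order for the return time to a large enough ball.

Our second result, Theorems 4.2 and 4.4, is quantitative and assumes the Hessian bounds. Normalize $\min V=0$ and put
$$K=6\kappa\min(\kappa,d)\big(1+\lceil\log_2^+(d/\kappa)\rceil\big)^2,\qquad r=1-1/K,\tag{1.1}$$
where $\log_2^+=\max(\log_2,0)$. Then $P$ is a contraction from $L^{1+r(q-1)}(\mu)$ to $L^q(\mu)$ for every $q>1$, and
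$$|\log p_{n+4}(x,y)|\le\kappa^2\lceil\log_2d\rceil^2\,r^{\lfloor n/2\rfloor}\big(V(x)+V(y)+d\log\kappa\big).$$
The constant $K$ is $O(\kappa d)$ always, and $O(\log^2d)$ for fixed $\kappa$.

Both results come from one observation. A sweep can be read forwards or backwards. Let $b$ be the total amount by which the updates miss the minimum of $V$ on their lines, and let $a$ be the same quantity for the reversed sweep. The action of the path is then
$$I=V(\text{start})+b=V(\text{end})+a.$$
Everything depends on whether $a+b$ controls $I$. In Section 3 this question is posed for paths of points, where it is a stable form of the descent inequality [11, Lemma 3.3]. In Section 4 it is posed for paths of measures, with relative entropy in place of $V$.

Several tools are borrowed. The Lyapunov function $e^{\lambda V}$ is that of [11]. The duality between hypercontractivity and entropy inequalities is from [7, 15]. The use of triangular maps to separate the coordinates is from [4]. Lemma 2.4 uses the Rademacher–Menshov dyadic decomposition; logarithmic bounds of this kind are known for quadratic $V$ [18, 22]. Lemma 4.3 follows the coupling approach to Harnack inequalities; see [1].

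Section 2 fixes the assumptions and gives some elementary estimates. Sections 3 and 4 contain the two main results. The facts needed about entropy and transport are collected in the Appendix.

## 2. ASSUMPTIONS AND PRELIMINARY RESULTS

Throughout, $d\ge2$ and $\mu(x)=M^{-1}e^{-V(x)}$ is a probability density, with $V:R^d\to[0,\infty)$ Borel and locally bounded. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. The letter $C$ denotes constants that may change from line to line. We use two conditions.

**(A)** $V$ is $C^2$, $V(0)=0$, and $0<\alpha_1\le\nabla^2V\le\alpha_2$ everywhere.

**(B)** $V(x)/\log|x|\to\infty$ as $|x|\to\infty$, and for each $\varepsilon>0$ there is $C$ such that
$$V(y)\le(1+\varepsilon)V(x)+C\qquad\text{whenever }|y-x|\le e^{-\varepsilon V(x)}.\tag{2.1}$$

Given the growth condition, (2.1) holds for every $C^1$ function whose gradient grows at most polynomially. In particular (A) implies (B). Under (B), $e^{-\varepsilon V(x)}\le C(1+|x|)^{-d-1}$. Hence $e^{-\varepsilon V}$ is integrable on $R^d$, and its integrals over lines are uniformly bounded.

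Let $P_k$ redraw the $k$th coordinate from its conditional distribution. Put $P=P_1\cdots P_d$ and $P^*=P_d\cdots P_1$. The chain with kernel $P$ is $X^{(0)},X^{(1)},\dots$.

A *path of $n$ sweeps* is a sequence $x^0,\dots,x^N$, $N=nd$, in which $x^{j-1}$ and $x^j$ lie on a line $L_j$ parallel to the $k$th axis, where $k\equiv j\pmod d$. It is determined by the points $z^i=x^{id}$, $0\le i\le n$, and these are arbitrary. Define
$$m_j=\inf_{L_j}V,\qquad Z_j=\int_{L_j}e^{-V},\qquad a=\sum_{j=1}^N\big(V(x^{j-1})-m_j\big),\qquad b=\sum_{j=1}^N\big(V(x^j)-m_j\big).$$
The *action* of the path is
$$I=\sum_{j=0}^NV(x^j)-\sum_{j=1}^Nm_j=V(x^0)+b=V(x^N)+a.$$
Each $V(x^j)$ and each $m_j$ lies in $[0,I]$.

In the stationary regime, $(X^{(0)},\dots,X^{(n)})$ has the density
$$\pi_n(z^0,\dots,z^n)=M^{-1}\exp\Big(-\sum_{j=0}^NV(x^j)\Big)\prod_{j=1}^NZ_j^{-1}.\tag{2.2}$$
For all $x,y$ put
$$p_n(x,y)=\frac1{\mu(x)\mu(y)}\int\pi_n(x,z^1,\dots,z^{n-1},y)\,dz^1\cdots dz^{n-1}.$$
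Then $P^n(x,dy)=p_n(x,y)\mu(dy)$. Reading (2.2) backwards gives $P^{*n}(y,dx)=p_n(x,y)\mu(dx)$. The Chapman–Kolmogorov equations for $p_n$ hold at every point.

The following condition involves no randomness.

**(D)** There are $n\ge1$, $\gamma<1$ and $C$ such that every path of $n$ sweeps satisfies
$$V(x^N)\le\gamma V(x^0)+C(1+b).$$

Paths with $b=0$ are those of exact coordinate descent. So (D) says that descent contracts large values of $V$, and that errors in the line minimizations have a proportionate effect. In control theory this is called input-to-state stability [21].

**LEMMA 2.1.** (i) *Condition (D) holds if and only if there are $n$ and $C_0\ge1$ such that every path of $n$ sweeps satisfies*
$$I\le C_0(1+a+b).\tag{2.3}$$

(ii) *Let $\tilde V\ge0$ be Borel, and suppose that $|\tilde V-V|\le\varepsilon V+C_\varepsilon$ for every $\varepsilon>0$. Then each of (B) and (D) passes from $V$ to $\tilde V$.*

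*Proof.* (i) We have $V(x^N)=V(x^0)-a+b$. So (D) gives $(1-\gamma)V(x^0)\le a+C(1+b)$, and (2.3) follows. Conversely, (2.3) gives $a\ge V(x^0)/C_0-1-b$. Hence $V(x^N)\le(1-1/C_0)V(x^0)+1+2b$.

(ii) Replacing $V$ by $\tilde V$ changes each of $I,a,b$ by at most $(2N+1)(\varepsilon I+C_\varepsilon)$. Taking $\varepsilon$ small shows that (2.3) persists.

The growth condition clearly persists. Outside a bounded set we have $\tilde V\ge V/2$. There (2.1) for $\tilde V$ follows from (2.1) for $V$ with a smaller $\varepsilon$. On a bounded set it follows from local boundedness. ∎

**LEMMA 2.2.** *Assume (B). For each $n$ and $\varepsilon>0$ there is $C$ such that*
$$C^{-1}e^{-(1+\varepsilon)I}\le\pi_n\le Ce^{-(1-\varepsilon)I}.$$

*Proof.* For $0<\delta<1$ we have
$$Z_j\le e^{-(1-\delta)m_j}\int_{L_j}e^{-\delta V}\le Ce^{-(1-\delta)m_j}.$$
Choose $w\in L_j$ with $V(w)\le m_j+1$, and integrate over the points of $L_j$ within $e^{-\delta V(w)}$ of $w$. By (2.1), $Z_j\ge C^{-1}e^{-(1+2\delta)m_j}$. Thus $|\log Z_j+m_j|\le2\delta I+C$. Insert this in (2.2) and take $\delta$ small. ∎

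Under (A) we write
$$\Phi(x)=V(x)+\tfrac d2\log\kappa.$$

**LEMMA 2.3.** *Under (A), $p_1(x,y)\le\exp(\min(\Phi(x),\Phi(y)))$.*

*Proof.* Here $Z_j\ge(2\pi/\alpha_2)^{1/2}e^{-m_j}$ and $M\le(2\pi/\alpha_1)^{d/2}$. Therefore $p_1(x,y)\le\kappa^{d/2}e^{V(x)+V(y)-I}$. Finally, $I\ge\max(V(x),V(y))$. ∎

**LEMMA 2.4.** *Assume (A). For a path $x^0,\dots,x^d$ of one sweep, define $G\in R^d$ by $G_k=\partial_kV(x^k)-\partial_kV(x^d)$. For every integer $1\le m\le d$,*
$$|G|\le\Big((m-1)\sum_{j=1}^d|\nabla V(x^j)-\nabla V(x^{j-1})|^2\Big)^{1/2}+\alpha_2\lceil\log_2(d/m)\rceil\,|x^d-x^0|.$$

*Proof.* Let $\ell=\lceil\log_2(d/m)\rceil$. For $0\le i\le\ell$, cut $\{1,\dots,d\}$ into consecutive intervals of length $2^im$, the last possibly shorter. Let $k(i)$ be the last element of the interval containing $k$. Then $k(\ell)=d$, so $G=G'+\sum_{i<\ell}G^i$, where
$$G'_k=\partial_kV(x^k)-\partial_kV(x^{k(0)}),\qquad G^i_k=\partial_kV(x^{k(i)})-\partial_kV(x^{k(i+1)}).$$

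Each $G'_k$ is a sum of at most $m-1$ increments $\partial_kV(x^{j-1})-\partial_kV(x^j)$. The Cauchy–Schwarz inequality, summed over $k$, bounds $|G'|$ by the first term of the assertion.

An interval of level $i+1$ consists of an interval $J$ of level $i$ followed by another one, $J'$, which may be empty. The vector $G^i$ vanishes on $J'$, and also on $J$ if $J'$ is empty. Otherwise it agrees on $J$ with the single vector $\nabla V(x^{\max J})-\nabla V(x^{\max J'})$. The squared length of this vector is at most $\alpha_2^2\sum_{j\in J'}(x^d_j-x^0_j)^2$. The sets $J'$ are disjoint, so $|G^i|\le\alpha_2|x^d-x^0|$. ∎

## 3. POINTWISE CONVERGENCE OF THE GIBBS SAMPLER

Condition (B) is in force in this section. Constants may depend on $V$ and $d$.

**LEMMA 3.1.** *For each $n$ there is $C$ with $p_n(x,y)\le Ce^{V(x)+V(y)}$. If (2.3) holds for paths of $n$ sweeps, there are $C$ and $0<\theta<\frac12$ such that*
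$$p_n(x,y)\le Ce^{\theta(V(x)+V(y))}.\tag{3.1}$$

*Proof.* Since $V(z^i)\le I$, Lemma 2.2 gives
$$\pi_n\le Ce^{-(1-2\varepsilon)I}\prod_{i=1}^{n-1}e^{-\varepsilon V(z^i)/n}.$$
The product is integrable in $z^1,\dots,z^{n-1}$. Taking $\varepsilon=\frac12$ proves the first claim.

Under (2.3),
$$2I=V(x)+V(y)+a+b\ge V(x)+V(y)+I/C_0-1.$$
So $I\ge(V(x)+V(y)-1)/(2-1/C_0)$. This gives (3.1) with $\theta=1-(1-2\varepsilon)/(2-1/C_0)$, which is below $\frac12$ for small $\varepsilon$. ∎

**LEMMA 3.2.** *If $P^n$ is bounded from $L^2(\mu)$ to $L^q(\mu)$ for some $q>2$, then (2.3) holds for paths of $n$ sweeps.*

We postpone the proof to the end of the section and turn to the first main result.

**THEOREM 3.3.** *Assume (B). The following are equivalent.*

(i) *Condition (D) holds.*

(ii) *There are $C$ and $\rho<1$ such that, for all $m\ge1$ and all $x,y\in R^d$,*
$$|p_m(x,y)-1|\le\exp\big(C\rho^m(1+V(x)+V(y))\big)-1.$$

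(iii) *Some power of $P$ is bounded from $L^2(\mu)$ to $L^q(\mu)$ for some $q>2$.*

*Proof.* Assume (i). Take $n$ and $\theta$ as in (3.1), and put $Q=P^n$, $u=e^{V/2}$ and $\gamma=2\theta<1$. Since $\theta<\frac12$, (3.1) gives, for some $C_1\ge1$,
$$Qu\le C_1u^\gamma,\qquad\|p_n(z,\cdot)\|_2\le Cu(z).\tag{3.2}$$
By Jensen's inequality, $Q(u^s)\le C_1^su^{\gamma s}$ for $0<s\le1$. Iterating, we get $Q^ku\le C_1^{1/(1-\gamma)}u^{\gamma^k}$. Minkowski's inequality then yields
$$\|p_{(k+1)n}(x,\cdot)\|_2\le\int Q^k(x,dz)\,\|p_n(z,\cdot)\|_2\le Ce^{\gamma^kV(x)/2}.\tag{3.3}$$

By (3.1), $Q$ is a Hilbert–Schmidt operator. Its norm $\sigma$ on the functions of mean zero is therefore attained, say at a unit vector $f$. If $\sigma=1$, then $(Qf)^2=Q(f^2)$ almost everywhere. Since $p_n>0$, this forces $f$ to be constant, which is impossible. Hence $\sigma<1$, and the adjoint of $Q$ has the same norm on these functions.

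We have $ce^s\le e^{c+s}-1$ for $c,s\ge0$. Together with (3.3) this gives
$$\|p_{(2k+1)n}(x,\cdot)-1\|_2^2\le C\sigma^{2k}e^{\gamma^kV(x)}\le\exp\big(C\sigma^{2k}+\gamma^kV(x)\big)-1.$$
The quantity $\|p_m(x,\cdot)-1\|_2$ is nonincreasing in $m$. So there is $\rho_0<1$ such that
$$\|p_m(x,\cdot)-1\|_2^2\le\exp\big(C\rho_0^m(1+V(x))\big)-1,\qquad m\ge n.\tag{3.4}$$
As (3.1) is symmetric, the same argument applies to $P^*$ and bounds $\|p_m(\cdot,y)-1\|_2^2$. Now
$$p_{m+m'}(x,y)-1=\int(p_m(x,z)-1)(p_{m'}(z,y)-1)\,\mu(dz).$$
Take $|m-m'|\le1$ and apply the Cauchy–Schwarz inequality. This proves (ii) at all times from $2n$ on, with $\rho=\rho_0^{1/2}$. The first claim of Lemma 3.1 covers the earlier times, after $C$ is enlarged.

Assume (ii). For large $m$ we have $p_m(x,y)\le Ce^{V(x)/4}e^{V(y)/4}$. Since $e^{V/4}\in L^3(\mu)$, (iii) holds with $q=3$.

Finally, (iii) implies (i) by Lemmas 3.2 and 2.1. ∎

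**COROLLARY 3.4.** *Assume (B) and (D). There are $C$ and $\rho<1$ such that, for all $m$ and $x$,*
$$\|P^m(x,\cdot)-\mu\|_{\rm var}\le C(1+V(x))^{1/2}\rho^m.$$
*Let $S_q=\inf\{m\ge1:|X^{(m)}|\le q\}$. For every $\beta>0$ and all sufficiently large $q$,*
$$\sup_{|x|\le q}E_xe^{\beta S_q}<\infty.$$

*Proof.* The first claim follows from (3.4), because $\min(2,(e^s-1)^{1/2})\le2s^{1/2}$.

Fix $0<\delta<e^{-\beta n}$. By (3.2), for large $q$ we have $Qu\le\delta u$ on $\{|x|>q\}$. Since $u\ge1$, the Markov property gives $P_x(S_q>kn)\le\delta^{k-1}Qu(x)$. The function $Qu$ is locally bounded, and the second claim follows. ∎

The return time in [11] is defined through the last $d-1$ coordinates, so it is at most $S_q$. Also, $P(x,\cdot)$ does not depend on $x_1$. Hence Corollary 3.4 applies to that return time too.

We now verify (D) in two families of potentials.

**COROLLARY 3.5.** *Let $V$ satisfy (B), be $C^2$ with bounded Hessian, and satisfy $\partial_k^2V\ge\alpha>0$ for each $k$. Then the statements of Theorem 3.3 hold if and only if $V\le C(1+|\nabla V|^2)$ for some $C$.*

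*Proof.* Take a path of one sweep, and let $w^k$ minimize $V$ on $L_k$. Then
$$\frac\alpha2\sum_k\big(|x^{k-1}-w^k|^2+|x^k-w^k|^2\big)\le a+b.$$
So each $w^k$ is within $C(a+b)^{1/2}$ of $x^0$. Since $\partial_kV(w^k)=0$, we obtain $|\nabla V(x^0)|^2\le C(a+b)$. The stated inequality therefore implies (2.3).

Conversely, the constant path at $x$ has $a=b\le n|\nabla V(x)|^2/(2\alpha)$. Apply (2.3) to it. ∎

Under (A) we have $V\le|\nabla V|^2/(2\alpha_1)$. By Lemma 2.1(ii), the pointwise estimate thus holds for all the potentials of [11]. It even holds for their locally bounded perturbations of size $o(|x|^2)$.

Call an infinite path *neutral* for a potential if, for every $j$, both $x^{j-1}$ and $x^j$ minimize that potential on $L_j$. Such paths are akin to the cycles of coordinate descent found by Powell [19].

**COROLLARY 3.6.** *Let $V=V_0+o(|x|^s)$ as $|x|\to\infty$, where $V_0$ is continuous, positively homogeneous of degree $s>0$, and positive off the origin. Then (B) holds. The statements of Theorem 3.3 hold if and only if $V_0$ has no neutral path with $x^0\ne0$.*

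*In particular, they hold if $V_0$ is $C^1$ off the origin and either $d=2$ or $V_0$ has a unique minimizer on each line parallel to an axis.*

*Proof.* By Lemma 2.1(ii) we may take $V=V_0$. Condition (B) follows from homogeneity and uniform continuity on compact sets.

The dilates of a neutral path with $x^0\ne0$ have $a=b=0$ and unbounded action. They violate (2.3) for every $n$.

Conversely, suppose that (2.3) fails for every $n$. The paths of $n$ sweeps with $I=1$ form a compact set, on which $a+b$ is continuous. By homogeneity the minimum of $a+b$ there is zero. So for each $n$ there is a path in $\{V_0=1\}$ with $a=b=0$. A diagonal argument gives an infinite neutral path in $\{V_0=1\}$.

Under either of the last hypotheses, the point $x^1$ of a neutral path minimizes $V_0$ in every coordinate direction. If $x^0\ne0$, this contradicts Euler's identity $x^1\cdot\nabla V_0(x^1)=sV_0(x^1)>0$. ∎

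*Remark.* Corollary 3.6 covers, up to an additive constant, every polynomial in two variables with positive definite leading form. It also covers $(x^TSx)^{s/2}$ for every positive definite $S$ and every $s>0$. For $s<1$ the target has no exponential moment, and hence satisfies no Poincaré inequality.

On the other hand, $V=(|x_1+x_2|+2|x_1-x_2|)^2$ is convex and comparable to $|x|^2$, yet the constant path at $(1,1)$ is neutral. The pointwise estimate fails for it. We do not claim that (D) is necessary for geometrical convergence in variational norm.

*Proof of Lemma 3.2.* Fix a path with action $I$, and let $0<\varepsilon<1$. Below, $C$ may depend on $\varepsilon$ but not on the path. By (2.1),
$$|w-w'|\le e^{-\varepsilon I}\ \text{ and }\ V(w)\le I\quad\Longrightarrow\quad V(w')\le V(w)+\varepsilon I+C.\tag{3.5}$$

Let $U_i$ be the cube with center $z^i$ and half-side $d^{-1/2}e^{-\varepsilon I}$. Consider the path determined by any points $\tilde z^i\in U_i$. Its points and its lines are within $e^{-\varepsilon I}$ of the original ones. Recall that $V(x^j)\le I$ and $m_j\le I$. Using (3.5) in both directions, we get
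$$|V(\tilde x^j)-V(x^j)|\le\varepsilon I+C,\qquad\tilde m_j\ge m_j-\varepsilon I-C.$$
For the lower bounds, note that points where $V>I$ satisfy them trivially. Hence $\tilde I\le I+(2N+1)(\varepsilon I+C)$.

Integrate the lower bound of Lemma 2.2 over $U_0\times\dots\times U_n$. With $c$ depending only on $n$ and $d$, this gives
$$\int_{U_0}P^n1_{U_n}\,d\mu\ge C^{-1}e^{-(1+c\varepsilon)I}.$$
By Hölder's inequality and the hypothesis, the left side is at most $C\mu(U_0)^{1-1/q}\mu(U_n)^{1/2}$. Moreover,
$$\mu(U_0)\le Ce^{-(I-b)+\varepsilon I},\qquad\mu(U_n)\le Ce^{-(I-a)+\varepsilon I}.$$
Taking logarithms, we arrive at
$$\Big(\frac12-\frac1q-(c+2)\varepsilon\Big)I\le a+b+C.$$
For small $\varepsilon$ this is (2.3). ∎

## 4. EXPLICIT RATES UNDER CONDITION (A)

We now assume (A), and let $K$ and $r$ be as in (1.1). We write $H$ for relative entropy and $H_q$ for Rényi divergence. A probability measure is *regular* if its density with respect to $\mu$ is continuous and lies between two positive constants. Each $P_k$ preserves regularity.

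The next lemma is the analogue of (2.3) for measures. It needs no additive constant.

**LEMMA 4.1.** *Let $\nu_0,\dots,\nu_d$ be regular, and suppose that $\nu_{k-1}P_k=\nu_kP_k=:\bar\nu_k$ for each $k$. Put*
$$a_k=H(\nu_{k-1}|\bar\nu_k),\qquad b_k=H(\nu_k|\bar\nu_k),\qquad a=\sum_ka_k,\qquad b=\sum_kb_k.$$
*Then $H(\nu_d|\mu)+a\le K(a+b)$.*

Its proof closes the section.

**THEOREM 4.2.** *Assume (A). For all $n\ge0$, $q>1$ and $g$,*
$$\|P^ng\|_q\le\|g\|_{1+r^n(q-1)}.$$
*The same holds for $P^*$.*

*Proof.* By duality and iteration, it suffices to show that
$$\int f\,Pg\,d\mu\le\|f\|_s\|g\|_t\qquad\text{if }s,t>1,\quad(s-1)(t-1)=r.\tag{4.1}$$
By approximation we may take $f$ and $g$ continuous and between positive constants. Scale them so that the left side of (4.1) equals $1$.

Define $f_0=f$, $f_k=P_kf_{k-1}$, $g_d=g$ and $g_{k-1}=P_kg_k$. Let $\nu_k=f_kg_k\,\mu$. Neither $f_k$ nor $g_{k-1}$ depends on $x_k$, so
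$$\nu_{k-1}P_k=\nu_kP_k=f_kg_{k-1}\,\mu.$$
Thus the $\nu_k$ are probability measures, and Lemma 4.1 applies with
$$a_k=\int\log\frac{f_{k-1}}{f_k}\,d\nu_{k-1},\qquad b_k=\int\log\frac{g_k}{g_{k-1}}\,d\nu_k.$$
A function not depending on $x_k$ has the same integral under $\nu_{k-1}$ and $\nu_k$. Both sums therefore telescope, and
$$J:=\int\log f\,d\nu_0+\int\log g\,d\nu_d=H(\nu_0|\mu)+b=H(\nu_d|\mu)+a.$$
Lemma 4.1 says that $J\le K(a+b)$.

The variational inequality for entropy, recalled in the Appendix, now gives
$$\log(\|f\|_s\|g\|_t)\ge J-\frac{J-b}s-\frac{J-a}t=\frac{sa+tb-(1-r)J}{st}\ge\frac{a+b-J/K}{st}\ge0.$$
This is (4.1). Reversing the order of the coordinates gives the claim for $P^*$. ∎

Hypercontractivity will bound $p_n$ from above. For the lower bound we show that one sweep exchanges the two arguments of the entropy. Put
$$\Lambda=\kappa^2\lceil\log_2d\rceil^2.$$

**LEMMA 4.3.** *If the probability measure $\nu$ has a bounded continuous density with respect to $\mu$, then*
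$$H(\mu|\nu P)\le\Lambda H(\nu|\mu).$$
*The same holds for $P^*$.*

*Proof.* We may assume that $\nu$ is regular. Otherwise replace it by $(1-\varepsilon)\nu+\varepsilon\mu$, and use the convexity and lower semicontinuity of $H$.

Let $Y\sim\mu$ and $X=T(Y)\sim\nu$, where $T$ is the triangular map whose $k$th component depends on $y_k,\dots,y_d$. Put
$$X^k=(Y_1,\dots,Y_k,X_{k+1},\dots,X_d),$$
and let $\nu_k$ be its law. Thus $\nu_0=\nu$ and $\nu_d=\mu$. The measures $\nu_{k-1}$ and $\nu_k$ have the same marginal off the $k$th coordinate. By the chain rule,
$$H(\nu_k|\nu P_1\cdots P_k)\le H(\nu_k|\nu_kP_k)+H(\nu_{k-1}|\nu P_1\cdots P_{k-1}).$$
Consequently $H(\mu|\nu P)\le\sum_kH(\nu_k|\nu_kP_k)$.

The vector $(X_{k+1},\dots,X_d)$ is a bijective function of $(Y_{k+1},\dots,Y_d)$. So the conditional law of $X^k_k$, given the other coordinates of $X^k$, is $\mu(\cdot\,|\,Y_j,\ j\ne k)$. By Theorem A1,
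$$H(\nu_k|\nu_kP_k)\le\frac1{2\alpha_1}E|\partial_kV(X^k)-\partial_kV(X^d)|^2.$$
Sum over $k$, and apply Lemma 2.4 with $m=1$ and then Lemma A4(ii). We get
$$H(\mu|\nu P)\le\frac{\alpha_2^2\lceil\log_2d\rceil^2}{2\alpha_1}E|X-Y|^2\le\Lambda H(\nu|\mu).\qquad∎$$

**THEOREM 4.4.** *Assume (A). For all $x,y\in R^d$, $n\ge0$, $q>1$ and Borel sets $F$,*
$$H_q(P^{n+1}(x,\cdot)|\mu)\le q\,r^n\,\Phi(x),\tag{4.2}$$
$$\log p_{n+2}(x,y)\le2r^{n/2}\big(\Phi(x)\Phi(y)\big)^{1/2},\tag{4.3}$$
$$\log p_{n+4}(x,y)\ge-\Lambda\,r^{\lfloor n/2\rfloor}\big(\Phi(x)+\Phi(y)\big),\tag{4.4}$$
$$P_x\big(X^{(1)},\dots,X^{(n+1)}\in F\big)\le e^{\Phi(x)/2}\mu(F)^{n/(4K)}.\tag{4.5}$$

*Proof.* Let $h=p_1(x,\cdot)$ and $h'=p_1(\cdot,y)$. Both have integral $1$ under $\mu$. So Lemma 2.3 gives, for $t>1$,
$$\log\|h\|_t\le(1-1/t)\Phi(x),\qquad\log\|h'\|_t\le(1-1/t)\Phi(y).$$

Since $p_{n+1}(x,\cdot)=P^{*n}h$, Theorem 4.2 with $t=1+r^n(q-1)$ yields
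$$H_q(P^{n+1}(x,\cdot)|\mu)=\frac q{q-1}\log\|P^{*n}h\|_q\le\frac{q\,r^n}t\,\Phi(x).$$
This proves (4.2). Letting $q\downarrow1$ also gives $H(P^{n+1}(x,\cdot)|\mu)\le r^n\Phi(x)$.

If $s,t>1$ and $(s-1)(t-1)=r^n$, then
$$p_{n+2}(x,y)=\int h\,P^nh'\,d\mu\le\|h\|_s\|h'\|_t\le\exp\big((s-1)\Phi(x)+(t-1)\Phi(y)\big).$$
Optimizing over $s$ gives (4.3).

By Lemma 2.3 and dominated convergence, $p_{m+1}(x,\cdot)$ is bounded and continuous. Lemma 4.3 therefore gives
$$-\int\log p_{m+2}(x,z)\,\mu(dz)\le\Lambda r^m\Phi(x).$$
The same bound holds for $p_{m+2}(\cdot,y)$, with $\Phi(y)$ on the right. By Jensen's inequality,
$$\log p_{m+m'+4}(x,y)\ge\int\log\big(p_{m+2}(x,z)\,p_{m'+2}(z,y)\big)\,\mu(dz)\ge-\Lambda\big(r^m\Phi(x)+r^{m'}\Phi(y)\big).$$
Take $m=\lfloor n/2\rfloor$ and $m'=n-m$ to obtain (4.4).

Finally, take $q=1+1/r$, so that $\frac12-\frac1q\ge\frac1{4K}$. Then
$$\|1_FPg\|_2\le\mu(F)^{1/2-1/q}\|Pg\|_q\le\mu(F)^{1/(4K)}\|g\|_2.$$
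The probability in (4.5) equals $\int h\,(1_FP)^n1_F\,d\mu$. The Cauchy–Schwarz inequality completes the proof. ∎

*Remark.* Inequalities (4.3) and (4.4) give the two-sided bound stated in the Introduction. For $0<\varepsilon<\frac12$, they show that $|\log p_n(x,y)|\le\varepsilon$ for all $x,y\in\{V\le R\}$ after $O(K\log(\kappa d(1+R)/\varepsilon))$ sweeps.

These explicit constants are proved only under (A). For perturbations of (A), Theorem 3.3 gives unspecified constants. We make no claim that $K$ or $\Lambda$ is optimal.

*Proof of Lemma 4.1.* Lemma A4(i) couples each of $\nu_{k-1}$ and $\nu_k$ with $\bar\nu_k$, by a bijection that changes only the $k$th coordinate. Composing these maps gives a random path $X^0,\dots,X^d$ of one sweep with $X^k\sim\nu_k$. By that lemma and the triangle inequality,
$$E|X^k-X^{k-1}|^2\le\frac4{\alpha_1}(a_k+b_k),\qquad E|\nabla V(X^k)-\nabla V(X^{k-1})|^2\le4\alpha_2(a_k+b_k).$$

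Let $G$ be the vector of Lemma 2.4 for this path, and take $m=\min(d,\lceil\kappa\rceil)$. The steps of the path are orthogonal, so Minkowski's inequality gives
$$\frac{E|G|^2}{\alpha_1}\le4\kappa\Big(\sqrt{m-1}+\sqrt\kappa\,\lceil\log_2(d/m)\rceil\Big)^2(a+b)\le\frac23K(a+b).\tag{4.6}$$
For the last step, note that $m-1\le\min(\kappa,d)$. The logarithm vanishes if $\kappa\ge d$, and it is at most $\lceil\log_2(d/\kappa)\rceil$ otherwise.

Put $Y=X^d$. Let $T$ be the triangular map from $\nu_d$ to $\mu$ whose $k$th component depends on $y_1,\dots,y_k$, and let $\Delta=T(Y)-Y$. By the change of variables formula and (A),
$$\begin{aligned}H(\nu_d|\mu)&=E[V(Y)-V(T(Y))]+\sum_kE\log\partial_kT_k(Y)\\&\le-E\Big[\nabla V(Y)\cdot\Delta+\frac{\alpha_1}2|\Delta|^2\Big]+\sum_kE\log\partial_kT_k(Y).\end{aligned}$$

The first $k$ coordinates of $X^k$ are those of $Y$. Hence $T_k(X^k)=T_k(Y)$ and $\partial_kT_k(X^k)=\partial_kT_k(Y)$. Apply Lemma A3 to $\nu_k$, with $S=T_k$ and $t=1/(2\kappa)$:
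$$E\log\partial_kT_k(Y)\le2\kappa b_k+E[\partial_kV(X^k)\Delta_k]+\frac{\alpha_1}4E\Delta_k^2.$$
Summing over $k$, we obtain
$$H(\nu_d|\mu)\le2\kappa b+E\Big[G\cdot\Delta-\frac{\alpha_1}4|\Delta|^2\Big]\le2\kappa b+\frac{E|G|^2}{\alpha_1}.$$
Since $1\le2\kappa\le K/3$, the assertion follows from (4.6). ∎

## APPENDIX

We gather here the facts about entropy and transport used in Section 4. Condition (A) is assumed. Lemma A3 is a form of the variational argument of [4]. Lemma A4 is a version of Talagrand's inequality [23], with the Bregman remainder as cost.

For probability measures $\nu\ll\pi$ and $q>1$, put
$$H(\nu|\pi)=\int\log\frac{d\nu}{d\pi}\,d\nu,\qquad H_q(\nu|\pi)=\frac1{q-1}\log\int\Big(\frac{d\nu}{d\pi}\Big)^qd\pi.$$
Then $0\le H\le H_q$. The entropy $H$ is convex and lower semicontinuous. It splits into a marginal and a conditional part, and it decreases on passing to marginals. For $f>0$ and $s\ge1$ it satisfies the variational inequality
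$$\int\log f\,d\nu\le s^{-1}H(\nu|\mu)+\log\|f\|_s.$$

**THEOREM A1** (Bakry and Émery [5]). *Let $\pi\propto e^{-U}$ on $R$, with $U''\ge\alpha_1$. If the probability measure $\nu$ has a positive $C^1$ density $f$ with respect to $\pi$, then*
$$H(\nu|\pi)\le\frac1{2\alpha_1}\int|(\log f)'|^2\,d\nu.$$

**PROPOSITION A2.** *Let $\nu$ and $\nu'$ be regular, and denote their Lebesgue densities by the same letters.*

(i) *There is a bijection $T$ carrying $\nu$ to $\nu'$ such that $T_k$ depends only on $x_1,\dots,x_k$, is $C^1$ in $x_k$ with positive derivative, and*
$$\nu(x)=\nu'(T(x))\prod_k\partial_kT_k(x).$$
*The same holds with the order of the coordinates reversed.*

(ii) *If $\nu$ and $\nu'$ have the same marginal off the $k$th coordinate, there is a bijection carrying $\nu$ to $\nu'$ that changes only $x_k$. Its $k$th component $S$ is $C^1$ in $x_k$, and $\partial_kS>0$ is its Jacobian.*

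*The components of these maps are in $L^2(\nu)$, and the logarithms of the indicated derivatives are in $L^1(\nu)$.*

*Proof.* The map in (i) is that of Knothe and Rosenblatt. Its component $T_k$ is the increasing map between the conditional laws of the $k$th coordinate given the earlier ones. In (ii) one conditions on all the other coordinates instead.

All marginal densities of a regular measure are continuous and lie between two Gaussian functions. Each derivative is a ratio of conditional densities. Its logarithm is therefore bounded in absolute value by $C(1+|x|^2+|x'|^2)$, where $x'$ is the image of $x$. Both $\nu$ and $\nu'$ have finite second moments, which gives the integrability. ∎

**LEMMA A3.** *Let $X\sim\nu$ with $\nu$ regular. Let $S\in L^2(\nu)$ be $C^1$ in $x_k$, with $\partial_kS>0$ and $\log\partial_kS\in L^1(\nu)$. Put $\xi=S(X)-X_k$. Then, for $0<t<1$,*
$$E\log\partial_kS(X)\le\frac1tH(\nu|\nu P_k)+E[\partial_kV(X)\,\xi]+\frac{\alpha_2t}2E\xi^2.$$

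*Proof.* Let $X'=X+t\xi e_k$, where $e_k$ is the $k$th unit vector. Let $\nu'$ be its law, and put $\bar\nu=\nu P_k$. On each line in direction $e_k$, the density $\bar\nu$ is proportional to $e^{-V}$. A change of variables on these lines gives
$$\log\frac{\nu'}{\bar\nu}(X')=\log\frac\nu{\bar\nu}(X)+V(X')-V(X)-\log\big(1-t+t\,\partial_kS(X)\big).$$
The left side has expectation $H(\nu'|\bar\nu)\ge0$. On the right, use
$$V(X')-V(X)\le t\,\partial_kV(X)\,\xi+\tfrac12\alpha_2t^2\xi^2,\qquad\log(1-t+t\,\partial_kS)\ge t\log\partial_kS.$$
Take expectations and divide by $t$. ∎

Write $R(x,y)=V(x)-V(y)-\nabla V(y)\cdot(x-y)$. By (A) and [17, Theorem 2.1.5],
$$R(x,y)\ge\frac{\alpha_1}2|x-y|^2,\qquad R(x,y)\ge\frac1{2\alpha_2}|\nabla V(x)-\nabla V(y)|^2.$$

**LEMMA A4.** *Let $\nu$ be regular.*

(i) *Let $Y\sim\nu P_k$, and let $X\sim\nu$ be its image under the map of Proposition A2(ii). Then $E\,R(X,Y)\le H(\nu|\nu P_k)$.*

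(ii) *Let $Y\sim\mu$, and let $X=T(Y)\sim\nu$ with $T$ as in Proposition A2(i), in either order. Then $E\,R(X,Y)\le H(\nu|\mu)$.*

*Proof.* In (i), a change of variables gives
$$H(\nu|\nu P_k)=E\big[V(X)-V(Y)-\log\partial_kS(Y)\big].$$
The law of $Y$ is invariant under $P_k$, so the entropy term in Lemma A3 vanishes for it. Letting $t\downarrow0$ there gives
$$E\log\partial_kS(Y)\le E[\partial_kV(Y)(X_k-Y_k)].$$
This proves (i).

In (ii), we have
$$H(\nu|\mu)=E\Big[V(X)-V(Y)-\sum_k\log\partial_kT_k(Y)\Big].$$
The same bound applies to each $T_k$, because $\mu P_k=\mu$. ∎
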